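# Stochastic Source Seeking with Constant Forward Velocity in Non-Circular Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the stochastic extremum seeking law that steers a nonholonomic vehicle with constant forward velocity towards the source of an unknown planar field. Its stability is known for circular level sets, while the elliptical case has remained open. We settle this case for small steering gains by means of an explicit index $\Lambda$, leaving aside $\Lambda=0$. If $\Lambda>0$ and the washout frequency satisfies an explicit inequality, the average system has two exponentially stable periodic orbits around the source. If the washout frequency equals the forward velocity divided by the sensor offset, these orbits attract almost every solution of the average system, whereas for $\Lambda<0$ every solution diverges. Divergence can occur at arbitrarily small eccentricity.

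With the same washout frequency, moderate damping and a small sensor offset, we then treat nonconcave single-peak fields that have bounded derivatives and a gradient bounded away from zero at infinity. For a fixed small correlation time $\varepsilon$ of the perturbation, and from every initial condition, the stochastic vehicle almost surely stays near the two orbits for all but a fraction $\mathrm e^{-\gamma/\varepsilon}$ of the infinite time horizon.

## 1 Introduction

In *source seeking*, a vehicle must find the maximum of an unknown scalar field from readings taken along its own path. We consider a single unicycle that carries one sensor, has no position information, and cannot change its forward velocity. The last restriction is typical of fixed-wing aircraft and of many underwater vehicles.

*Extremum seeking* (ES) [1] provides simple controllers for this task. Cochran and Krstić [2] tuned the angular velocity with a sinusoidal perturbation and a nonlinear damping term. Liu and Krstić [3] replaced the sinusoid by colored noise. Both works prove local stability for quadratic maps with circular level sets, where symmetry reduces the orbit of the vehicle to an equilibrium.

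Ghods and Krstić [4] regulated the forward velocity as well. Lin, Song, You and Krstić [5] developed the stochastic version of that scheme and proved local stability for elliptical level sets. They also pointed out that the elliptical problem under a constant forward velocity was unsolved, because no equilibrium is available. Recent orbit analyses for related controllers [6], [7, Section 4] still assume radial symmetry.

In this work we keep the controller of [3] and study it when the steering gains are small, so that the orbit is large compared with the sensor offset $R$. Write $V_c$ for the forward velocity and $h$ for the washout frequency.

1. For elliptical maps we find an explicit index $\Lambda$. If $\Lambda>0$ and $h$ satisfies an explicit inequality, the average system has two exponentially stable periodic orbits close to a computable level curve (Theorem 1).
2. For $h=V_c/R$ we determine the global behavior of the average system. Almost every solution converges to one of the orbits if $\Lambda>0$, and every solution diverges if $\Lambda<0$ (Theorem 2). Both signs occur. A simple choice of the perturbation makes $\Lambda$ positive for every eccentricity (Corollary 1).
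3. For $h=V_c/R$, moderate damping and small $R$, we prove a global, infinite-horizon result for the stochastic system itself, at a fixed small correlation time (Theorem 3). It covers single-peak fields with bounded derivatives and a gradient bounded away from zero at infinity. Their level sets need not be convex. In comparison, the guarantees of [3,5] are local, concern quadratic maps, and hold as the correlation time tends to zero.

Other controllers are known for constant-speed vehicles in general fields. The Lie bracket designs [8,9] rely on a rapidly spinning heading. The sliding mode law of Matveev, Teimoori and Savkin [10] uses the derivative of the reading to climb at a prescribed rate. Our analysis shows that the damping term of [2,3] produces a smooth version of their spiral motion. Abdelgalil, Krstić and Poveda [11] obtained infinite-horizon guarantees at a fixed perturbation time scale for a different, fully actuated algorithm on compact manifolds. Our tools are Fenichel's theorem [12] and a comparison of exponential costs in the manner of Freidlin and Wentzell [13].

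Section 2 presents the problem and the controller. Section 3 derives the average system and gives the stability results. Section 4 works out examples, and the appendices contain the probabilistic arguments.

## 2 Problem Description and Control Scheme

### 2.1 Problem Description

Let $u(\theta)=(\cos\theta,\sin\theta)^T$. The center $r_c$, the heading $\theta$ and the sensor position $r_s$ satisfy
$$\dot r_c=V_c\,u(\theta),\qquad \dot\theta=\psi,\qquad r_s=r_c+Ru(\theta),\tag{1}$$
where $V_c,R>0$ are constant. Only $J=f(r_s)$ is measured.

The field $f$ has its global maximum $f^*$ at the source $r^*$. We choose the axes so that $\nabla^2f(r^*)=-\mathrm{diag}(2q_x,2q_y)$, and we assume $0<q_x\le q_y$. Put $\nu=q_y/q_x$. We consider two alternative classes of fields.

**Assumption 1 (elliptical maps).** $f(r)=f^*-q_x(r_1-r_1^*)^2-q_y(r_2-r_2^*)^2$.

**Assumption 2 (single-peak maps).** The field $f$ is smooth, its derivatives of orders one to three are bounded, and $|\nabla f|$ is bounded away from zero outside each neighborhood of $r^*$.

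### 2.2 Control Scheme

The control law of [3] is
$$\psi=a\dot\eta+(c\xi-d\xi^2)\sin\eta,\qquad \xi=J-e,\qquad \dot e=h\xi,\tag{2}$$
$$\mathrm d\eta=-\frac{\eta}{\varepsilon}\,\mathrm dt+\frac{g}{\sqrt\varepsilon}\,\mathrm dW.\tag{3}$$
All parameters are positive, $W$ is a standard Brownian motion, and initial conditions are deterministic. The term $d\xi^2$ is the nonlinear damping.

Two observations guide the analysis. First, $c\xi-d\xi^2$ is largest at $J=e+c/(2d)$. The damped law therefore seeks a level curve, and the filter slowly moves that curve.

Second, if $h=V_c/R$, then $\dot r_c=h(r_s-r_c)$ and $\dot e=h(f(r_s)-e)$. The center follows the sensor through the same filter by which $e$ follows the reading. As a result, $e$ tracks the unmeasured value $f(r_c)$ with an error of order $R^2$, however the vehicle steers.

## 3 Stability Analysis

Section 3.1 derives the average system. Sections 3.2 and 3.3 treat elliptical maps locally and globally, and Section 3.4 treats single-peak maps.

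### 3.1 Average System

Let $\langle\cdot\rangle$ denote the mean over the invariant law $N(0,g^2/2)$ of $\eta$. Define
$$I_1(a)=\langle\cos a\eta\rangle=\mathrm e^{-a^2g^2/4},\qquad I_2(a)=\langle\sin a\eta\,\sin\eta\rangle=\mathrm e^{-(a^2+1)g^2/4}\sinh\frac{ag^2}{2}.$$
An omitted argument is $a$. We use the parameters
$$\rho=\sqrt{\frac{V_cI_1}{2q_xcRI_2}},\qquad \sigma=\frac R\rho,\qquad k=\frac{2q_xdR^2}{c},\qquad H=\frac{hR}{V_c}.\tag{4}$$
Here $\rho$ is the radius of the orbit in the circular case. Reducing $c$ and $d$ in proportion makes $\sigma$ small and leaves $k$ and $H$ unchanged. We also set
$$\omega_1=\frac{kI_2(2a)}{I_2},\qquad \omega=\omega_1+2kI_1\frac{1-H}{H},$$
$$\kappa=I_1(2a)+\frac12-\frac{I_2(3a)}{2I_2}=\frac12+\mathrm e^{-a^2g^2}-\mathrm e^{-2a^2g^2}\Big(\frac12+\cosh ag^2\Big).\tag{5}$$

Introduce the time $s=V_cI_1t/\rho$ and the variables
$$x=\frac{r_c-r^*}{\rho},\qquad \vartheta=\theta-a\eta,\qquad \zeta=\frac{f(r_c)-e}{2q_x\rho R},\qquad F(x)=\frac{f(r^*+\rho x)-f^*}{2q_x\rho^2}.$$
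Let $\mu=\sup\|\nabla^2F\|=\sup\|\nabla^2f\|/(2q_x)$ and
$$Q(x,\theta)=-u(\theta)^T\nabla^2F(x)u(\theta),\qquad b(x,\theta)=\int_0^1(1-\tau)\,Q(x+\tau\sigma u(\theta),\theta)\,\mathrm d\tau .$$
By Taylor's formula, $y=\xi/(2q_x\rho R)$ is exactly
$$y=\nabla F(x)\cdot u(\theta)+\zeta-\sigma b(x,\theta).$$
With a prime denoting $\mathrm d/\mathrm ds$, the state $Z=(x,\vartheta,\zeta)$ obeys
$$x'=\frac{u(\theta)}{I_1},\qquad \vartheta'=\frac{\sin\eta}{I_2}\Big(y-\frac k\sigma y^2\Big),\qquad \sigma I_1\zeta'=\nabla F\cdot u(\theta)-Hy,\tag{6}$$
where $\theta=\vartheta+a\eta$ and $\vartheta$ is taken modulo $2\pi$.

Write $\ell=-F$, $G=|\nabla F|$ and, away from the source, $\varphi=\vartheta-\arg\nabla F+\pi/2$. The slopes of the field ahead and to the left are
$$p=\nabla F\cdot u(\vartheta)=G\sin\varphi,\qquad n=\nabla F\cdot u(\vartheta+\pi/2)=G\cos\varphi .$$
The heading is tangent to a level curve when $\varphi\in\{0,\pi\}$. Put $\bar b=\langle b(x,\vartheta+a\eta)\rangle$ and $z=\zeta-\sigma\bar b$. The *average system* is
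$$x'=u(\vartheta),\qquad \vartheta'=w:=\frac1{I_2}\Big\langle\Big(y-\frac k\sigma y^2\Big)\sin\eta\Big\rangle,\qquad \sigma I_1\zeta'=(1-H)I_1p-Hz.\tag{7}$$
Its solutions exist for all time and satisfy $\ell'=-p$.

Under Assumption 1, $F$ equals $F_0=-(x_1^2+\nu x_2^2)/2$, and $\rho$ does not enter (7).

Under Assumption 2 we take $\rho\le1$. Then $F$ is jointly smooth in $(x,\rho)$ and equals $F_0$ at $\rho=0$. Following the gradient lines towards the source, and using the Hessian near it, gives
$$\ell\ge\gamma\min(|x|^2,|x|),\qquad G^2\ge\gamma\min(\ell,\rho^{-2})\tag{8}$$
for some $\gamma>0$. In the lemmas below, "small $\sigma$" includes "small $\rho$" when Assumption 2 is in force. Unless stated otherwise, the positive constants $C,\gamma$ and those in $O(\cdot)$ depend only on $f,a,g,k,H$.

We now expand $w$. Write $Q=Q(x,\vartheta)$ and $Q_0=-\frac12\mathrm{tr}\,\nabla^2F(x)$. Up to $O(\sigma)$, the part of $2b(x,\vartheta+a\eta)$ that is even in $\eta$ is $Q_0+(Q-Q_0)\cos2a\eta$. Hence
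$$2\langle(\bar b-b)\sin a\eta\,\sin\eta\rangle=\kappa I_2(Q-Q_0)+O(\sigma).$$
Substitute $y=p\cos a\eta+n\sin a\eta+z+\sigma(\bar b-b)$ into (7) and discard the odd terms. Uniformly in the state,
$$w=n\big[1+k\kappa(Q_0-Q)\big]-\frac n\sigma(\omega_1p+2kz)+O(|p|+|z|+\sigma+\sigma G).\tag{9}$$
Also $(\arg\nabla F)'=(nQ+O(|p|))/G^2$. Therefore, wherever $G$ is bounded below,
$$\varphi'=nP-\frac n\sigma(\omega_1p+2kz)+O(|p|+|z|+\sigma G),\qquad P:=1+k\kappa(Q_0-Q)-\frac Q{G^2}.\tag{10}$$

### 3.2 Local Stability for Elliptical Level Sets

We define the index
$$\Lambda=1+k\,\kappa\,m(\nu),\qquad m(\nu)=\frac{1+\nu}{2}-\frac{\int_0^{2\pi}(\cos^2\theta+\nu\sin^2\theta)^{-1/2}\,\mathrm d\theta}{\int_0^{2\pi}(\cos^2\theta+\nu\sin^2\theta)^{-3/2}\,\mathrm d\theta}.\tag{11}$$

**Theorem 1.** *Let Assumption 1 hold. Fix $a,g,k,H$ such that $\Lambda>0$ and*
$$hR\,\big(2I_1I_2-I_2(2a)\big)<2V_cI_1I_2.\tag{12}$$
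*There is $\sigma_0>0$ such that the following holds for each $\sigma\le\sigma_0$.*

*(i) System (7) has two exponentially orbitally stable periodic orbits $\Gamma^\pm$, one for each direction of rotation. On them,*
$$f^*-f(r_c)=\frac{V_cI_1}{2cRI_2\Lambda}\,\big(1+O(\sigma)\big).\tag{13}$$

*(ii) Let $D(t)$ be the distance from the position $r_c(t)$ of the stochastic vehicle to the two closed curves traced by $\Gamma^\pm$. If $Z(0)$ is in the basin of $\Gamma=\Gamma^+\cup\Gamma^-$, there are $C_0,\gamma_0>0$ with the following property. For each $\delta>0$ there is $\gamma_\delta>0$ such that, for all small $\varepsilon$,*
$$\mathbb P\big\{D(t)\le C_0\mathrm e^{-\gamma_0t}+\delta\ \text{ for all }t\le\mathrm e^{\gamma_\delta/\varepsilon}\big\}\ge1-\mathrm e^{-\gamma_\delta/\varepsilon}.$$

Condition (12) is equivalent to $\omega>0$, and it holds whenever $h\le V_c/R$. We construct the orbits under either assumption, since they are needed again in Section 3.4.

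**Lemma 1.** *Let $\omega>0$, $\Lambda>0$ and $0<\ell_-<1/(2\Lambda)<\ell_+$. There is $\delta_0>0$ such that, for small $\sigma$, system (7) has two exponentially orbitally stable periodic orbits $\Gamma^\pm$ that attract every solution eventually staying in*
$$\{\ell_-\le\ell\le\ell_+,\ |\sin\varphi|+|\zeta|\le\delta_0\}.$$
*On these orbits $\ell-1/(2\Lambda)$ is $O(\sigma)$ under Assumption 1 and $O(\sigma+\rho)$ under Assumption 2.*

**Proof.** Work over a slightly larger annulus. In the coordinates $(x;\varphi,\zeta)$, system (7) is a smooth singularly perturbed system. At $\sigma=0$ its fast vector field is
$$\big(-n(\omega_1p+2k\zeta),\ (1-H)p-H\zeta/I_1\big).$$
This vanishes at $\varphi\in\{0,\pi\}$, $\zeta=0$, where its Jacobian is
$$\begin{bmatrix}-\omega_1G^2&-2kn\\ (1-H)n&-H/I_1\end{bmatrix}.$$
The trace is negative and the determinant is $G^2H\omega/I_1>0$.

Fenichel's theorem [12] states that a compact piece of such a critical manifold, with Hurwitz fast Jacobian, persists for small $\sigma$ as a locally invariant graph. The graph is of class $C^3$ jointly in $x$ and the parameters. Solutions approach it exponentially while they remain in a fixed neighborhood of the critical manifold.

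On either graph, $\sin\varphi$, $\zeta$ and their time derivatives are $O(\sigma)$. Equations (7) and (10) then give
$$(1-H)I_1p-Hz=O(\sigma^2),\qquad \omega_1p+2kz=\sigma P+O(\sigma^2).$$
Consequently,
$$\ell'=-\frac\sigma\omega P+O(\sigma^2).\tag{14}$$

We average $P$, with tangent heading, over a level ellipse of $F_0$ with respect to arc length. Let $\mathcal P(\ell)$ be the perimeter. The curvature is $Q/G$, and $G^2Q=2\ell\nu$. The arc length element is therefore proportional to $Q^{-3/2}\mathrm d\vartheta$, so the mean of $Q_0-Q$ is $m(\nu)$.

By Euler's identity the support function of the ellipse is $2\ell/G$. Cauchy's perimeter formula gives
$$\oint\frac{Q}{G^2}\,\mathrm ds=\int_0^{2\pi}\frac{\mathrm d\vartheta}{G}=\frac{\mathcal P(\ell)}{2\ell}.$$
Thus the mean of $P$ is $\Lambda-1/(2\ell)$.

Let $\Pi$ be the return map of the planar flow on the graph to a ray from the source, parametrized by $\ell$. At $\sigma=0$ this flow follows the level curves, so $\Pi$ is the identity. By (14) and smoothness in the parameters,
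$$\frac{\Pi(\ell)-\ell}{\sigma}=\frac{\mathcal P(\ell)}{\omega}\Big(\frac1{2\ell}-\Lambda\Big)+O(\sigma+\rho)$$
in $C^1$, with no $\rho$ term under Assumption 1.

Hence $\Pi$ has exactly one fixed point, located as claimed. Its multiplier lies in $(0,1)$, and all other points move towards it. The corresponding orbit is exponentially stable within the graph and in the normal directions. It is also the only compact invariant subset of the graph, so it is the limit set of every solution that stays near that graph over the annulus. ∎

**Proof of Theorem 1.** Part (i) is Lemma 1, since $f^*-f(r_c)=2q_x\rho^2\ell$.

For (ii), work in the scaled variables. The average solution from $Z(0)$ approaches $\Gamma$ exponentially, which supplies $C_0$ and $\gamma_0$. Choose $\delta_1\le\delta/2$ so that average solutions starting within $2\delta_1$ of $\Gamma$ stay within $\delta/2$ of it and converge uniformly. Choose $T$ so that all of them, and the one from $Z(0)$, are within $\delta_1$ of $\Gamma$ at time $T$.

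Cut off the vector field (6) outside a large compact neighborhood of these solutions. Apply Lemma 5 of Appendix A, with tolerance $\delta_1$, on consecutive intervals of length $T$. Given success on the earlier intervals, each interval fails with probability at most $\mathrm e^{-\gamma/\varepsilon}$, where $\gamma$ comes from that lemma. A union bound over $\mathrm e^{\gamma/(2\varepsilon)}$ intervals proves the claim. ∎

### 3.3 Global Behavior for Elliptical Level Sets

**Theorem 2.** *Let Assumption 1 hold and $h=V_c/R$. Fix $a,g,k$ with $\Lambda\ne0$. There is $\sigma_0>0$ such that the following holds for each $\sigma\le\sigma_0$.*

*(i) If $\Lambda>0$, the orbits $\Gamma^\pm$ attract all solutions of (7), except those starting in a closed set of Lebesgue measure zero. The exceptional solutions satisfy $|x|\to\infty$.*

*(ii) If $\Lambda<0$, every solution of (7) satisfies $|x|\to\infty$.*

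The exceptional set is nonempty, since straight motion along an axis solves (7).

From now on $H=1$, so $\omega=\omega_1$. The last equation of (6) becomes
$$\sigma I_1\zeta'=\sigma b-\zeta,\qquad |b|\le\mu/2 .$$
For both (6) and (7), the slab $\mathcal S=\{|\zeta|\le\sigma\mu\}$ is therefore forward invariant, and it is reached within a time determined by $\zeta(0)$.

In $\mathcal S$ we have $z=O(\sigma)$, and (9) gives
$$p'=nw-Q=-\frac\omega\sigma n^2p-Q+O(G^2+\sigma G).$$
Near the source $Q\ge1/2$ and $G$ is small. We can thus fix $\ell_0>0$, independent of $\sigma$, such that
$$G\le1,\qquad p'\le-\frac\omega\sigma n^2p-\frac14,\qquad P\le-1\qquad\text{when }\ell\le3\ell_0,\tag{15}$$
the last inequality being for $x\neq0$. If $\Lambda>0$, we also require $3\ell_0<1/(2\Lambda)$. We have $G\ge\gamma_1>0$ on $\{\ell\ge\ell_0/2\}$.

Divide $\mathcal S$ into a core, a lateral set, an uphill set and a downhill set:
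$$\mathcal C=\{\ell<\ell_0\},\qquad \mathcal L=\{\ell\ge\ell_0,\ |\cos\varphi|\ge\tfrac12\},$$
$$\mathcal R^\pm=\{\ell\ge\ell_0,\ |\cos\varphi|<\tfrac12,\ \pm\sin\varphi>0\},\qquad \mathcal R=\mathcal R^+\cup\mathcal R^-.$$

The next three lemmas concern solutions of (7) in $\mathcal S$ for small $\sigma$. They hold under Assumption 1. They also hold under Assumption 2 together with
$$k|\kappa|\mu\le\tfrac12,\tag{16}$$
which implies $\Lambda\ge1/2$.

**Lemma 2.** *Consider solutions starting in $\mathcal L$.*

*(i) After a time $T_0$, which depends on $\sigma$ but not on the initial state, they stay in $\mathcal L_0=\{\ell\ge2\ell_0,\ |\cos\varphi|\ge3/4\}$.*

*(ii) If $\Lambda>0$, they converge to $\Gamma^+$ or $\Gamma^-$. If $\Lambda<0$, they satisfy $\ell\to\infty$.*

*(iii) Under Assumption 2 and (16), there is $\ell_1$, independent of $\sigma$, such that*
$$\ell(s)\le\max\Big(\ell(0)-\frac{\sigma s}{8\omega},\ \ell_1\Big)+1.\tag{17}$$

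**Proof.** We first argue up to the time at which $\ell$ might reach $\ell_0/2$. By (10), while $|\cos\varphi|\ge1/2$,
$$|\sin\varphi|'\le-\frac{\omega G^2}{4\sigma}\big(|\sin\varphi|-C\sigma\big).$$
So $|\cos\varphi|\ge1/2$ persists, and $\sin\varphi=O(\alpha)$, where $\alpha(s)=\sigma+\mathrm e^{-\gamma s/\sigma}$ and $\gamma<1/I_1$.

Let $b_*(s)$ be the value of $\bar b$ at the nearest tangent heading. Then $\bar b-b_*=O(\alpha)$ and $b_*'=O(1)$. Hence
$$\sigma I_1(\zeta-\sigma b_*)'=-(\zeta-\sigma b_*)+O(\sigma\alpha),$$
which gives $z=O(\sigma\alpha)$. Dividing (10) by $n$, we obtain
$$\frac{\varphi'}n=P-\frac\omega\sigma p+O(\alpha).$$

The bounded function $\Psi=G^{-1}\operatorname{artanh}(\sin\varphi)$ satisfies $\Psi'=\varphi'/n+O(\alpha)$. Since $\ell'=-p$, integration yields
$$\ell(s_2)-\ell(s_1)=-\frac\sigma\omega\int_{s_1}^{s_2}\big(P+O(\sigma)\big)\,\mathrm ds+O(\sigma).\tag{18}$$
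The constants here do not depend on the distance to the source.

On any interval where $\ell\le3\ell_0$, (15) and (18) show that $\ell$ increases by at least $\sigma(s_2-s_1)/(2\omega)-C\sigma$. So $\ell$ never reaches $\ell_0/2$, and (18) holds for all time. Moreover, $\ell$ attains a value of at least $3\ell_0$ within a bounded time and afterwards stays above $2\ell_0$. This proves (i).

Under Assumption 2, (8) and (16) give $\ell_1>1/(2\Lambda)$ such that $P\ge1/4$ when $\ell\ge\ell_1$. Apply (18) from the last time at which $\ell\le\ell_1$, or from time zero if there is none. This proves (iii).

Under Assumption 1, $P$ may change sign along every level curve, so we remove its oscillating part. At tangent headings, the function $1+k\kappa(Q_0-Q)-\Lambda$ has zero mean on each ellipse. Take its arc length primitive on $\{\ell=1\}$ in the direction of travel, and extend it to a function $\chi(x)$ that is homogeneous of degree one. Then $\nabla\chi$ is bounded, and along the solution
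$$\chi'=1+k\kappa(Q_0-Q)-\Lambda+O(\alpha).$$
For $L=\ell+\sigma\chi/\omega=\ell+O(\sigma\sqrt\ell)$, equation (18) becomes
$$L(s_2)-L(s_1)=-\frac\sigma\omega\int_{s_1}^{s_2}\Big(\Lambda-\frac Q{G^2}+O(\sigma)\Big)\mathrm ds+O(\sigma).$$
If $\Lambda<0$, then $L\to\infty$ because $Q>0$. If $\Lambda>0$, choose $\ell_1>1/(2\Lambda)$ so that $Q/G^2\le\Lambda/2$ when $L\ge\ell_1$. Then eventually $L\le\ell_1+1$ and $\ell\le\ell_1+2$.

Thus, if $\Lambda>0$, under either assumption the solution eventually satisfies $2\ell_0\le\ell\le\ell_1+2$ and $|\sin\varphi|+|\zeta|=O(\sigma)$. Lemma 1 completes (ii). ∎

**Lemma 3.** *A solution starting in $\mathcal C$ reaches $\mathcal L\cup\mathcal R^-$ within a time bounded independently of its initial state.*

**Proof.** Let $p_0=\sigma/(8\omega)$. By (15), in $\mathcal C$ we have $|p|\le1$, and $p'\le-1/8$ whenever $p\ge-p_0$. After time $8(1+p_0)$ we therefore have $\ell'=-p\ge p_0$ for as long as the solution remains in $\mathcal C$. It exits within a further time $\ell_0/p_0$. At the first exit $p\le0$, which excludes $\mathcal R^+$. ∎

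**Lemma 4.** *There is $\gamma_c>0$, independent of $\sigma$, with the following property. Suppose two solutions stay in $\mathcal R$ on $[0,T]$, and their difference initially satisfies*
$$0<|\Delta\vartheta|\le\frac\pi2,\qquad Y:=|\Delta x|+|\Delta\zeta|\le\gamma_c|\Delta\vartheta|.\tag{19}$$
*Then $\mathrm e^T|\Delta\vartheta(0)|\le\pi/2$.*

**Proof.** In $\mathcal S$ we have $y=G\sin(\varphi+a\eta)+O(\sigma)$ and $\partial_\vartheta y=G\cos(\varphi+a\eta)+O(\sigma)$. The derivatives of $y$ in $x$ and $\zeta$ are bounded. Differentiating the exact formula for $w$ gives, for $G\ge\gamma_1/2$,
$$\partial_\vartheta w=-\frac\omega\sigma G^2\cos2\varphi+O(G),\qquad |\partial_xw|+|\partial_\zeta w|\le\frac{CG}\sigma.\tag{20}$$

Suppose (19) holds at some time, and join the two states by a segment. Let $G_1$ be the value of $G$ at one end. For small $\gamma_c$, we have $G_1/2\le G\le2G_1$ on the segment, and $\varphi$ changes along it at a rate between $0.9$ and $1.1$ times that of $\vartheta$.

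The total change of $\varphi$ is then less than $2\pi/3$, which is the gap between the two arcs $\{|\cos\varphi|<1/2\}$. So the whole segment lies over one arc. Each arc has length $\pi/3$, and it follows that $|\Delta\vartheta|<\pi/2$. Also $\cos2\varphi<-1/2$ on the segment.

By (20) and the mean value theorem, for small $\gamma_c$ and then small $\sigma$,
$$|\Delta\vartheta|'\ge\Big(\frac{\omega G_1^2}{8\sigma}-CG_1-\frac{C\gamma_cG_1}{\sigma}\Big)|\Delta\vartheta|\ge\frac\gamma\sigma|\Delta\vartheta|.$$
Since $I_1\Delta\zeta'=\Delta\bar b-\Delta\zeta/\sigma$, the upper right derivative of $Y$ is at most $C(Y+|\Delta\vartheta|)$. For small $\sigma$, the function $Y-\gamma_c|\Delta\vartheta|$ is therefore strictly decreasing wherever it vanishes. Hence (19) persists, and $|\Delta\vartheta|'\ge|\Delta\vartheta|$ on $[0,T]$. ∎

**Proof of Theorem 2.** Every solution enters $\mathcal S$. In $\mathcal R^+$ we have $\ell'\le-\gamma_1/2$, so a solution leaves $\mathcal R^+$ for $\mathcal L$ or $\mathcal C$. From $\mathcal C$ it reaches $\mathcal L\cup\mathcal R^-$ by Lemma 3. In $\mathcal R^-$ we have $\ell'\ge\gamma_1/2$, so it can leave $\mathcal R^-$ only for $\mathcal L$.

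Thus each solution either meets $\mathcal L$, where Lemma 2 applies, or eventually stays in $\mathcal R^-$ and diverges. This proves (ii) and the alternative in (i).

Let $\mathcal N$ be the Borel set of states whose forward solutions stay in $\mathcal R^-$. By Lemma 4, two distinct points of $\mathcal N$ with the same $(x,\zeta)$ have headings more than $\pi/2$ apart. Fubini's theorem shows that $\mathcal N$ is null. The exceptional set is the union of the preimages of $\mathcal N$ under the flow at integer times, so it is null as well. It is closed because the basins of $\Gamma^\pm$ are open. ∎

We next discuss the parameter selection.

**Corollary 1.** *If $a\ge1/2$ or $g\le2$, then $\Lambda\ge1$ for all $\nu$ and $k$. If $\kappa<0$ and $\nu>1$, then $\Lambda<0$ exactly when $k>1/(|\kappa|m(\nu))$.*

**Proof.** Clearly $m(1)=0$. For $\nu>1$, the number $m(\nu)$ has the sign of
$$\int_0^{2\pi}(Q_0-Q)Q^{-3/2}\,\mathrm d\vartheta=\int_0^{2\pi}(Q_0-Q)\big(Q^{-3/2}-Q_0^{-3/2}\big)\,\mathrm d\vartheta>0.$$
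This gives the second claim. For the first, put $v=a^2g^2$, so that
$$\mathrm e^{2v}\kappa=\tfrac12(\mathrm e^{2v}-1)+\mathrm e^v-\cosh ag^2.$$
If $a\ge1/2$, then $\cosh ag^2\le\cosh2v<(\mathrm e^{2v}+1)/2$, so $\kappa>0$.

If $g\le2$, bound $\cosh ag^2$ by $\cosh2\sqrt v$. The resulting power series has no constant term, and its coefficient of $v^j$ is $(2^{j-1}+1)/j!-4^j/(2j)!$. This is zero for $j=1$ and positive for $j\ge2$, so again $\kappa>0$. ∎

Taking $\sigma=\sigma_0$ gives orbits whose size is a constant multiple of $R$. No choice of $c$ and $d$ improves on this order.

**Proposition 1.** *Let Assumption 1 hold with $\nu>1$, and let $h=V_c/R$. There is $\delta_*>0$, depending only on $\nu,a,g$, such that for all $c,d,V_c>0$ every solution of the average system satisfies*
$$\limsup_{t\to\infty}|r_c-r^*|\ge\delta_*R.$$

**Proof.** Scale lengths by $R$ instead of $\rho$. This gives (7) with $\sigma=1$, except that $\vartheta'=\langle(c_1y-d_1y^2)\sin\eta\rangle$ for some $c_1,d_1>0$.

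Suppose $|x|\le\delta$ for all large times, and take a late interval of length $10\delta$. On it $|\zeta'|\le C$, so $y$ is a constant plus $\frac{\nu-1}4\cos2\theta+O(\delta)$. Averaging gives
$$\vartheta'=\sin2\vartheta\,(A_1+A_2\cos2\vartheta)+O(\delta)(|A_1|+|A_2|),$$
where $A_1$ and $A_2\ne0$ are constant on the interval. The implied constant depends only on $\nu,a,g$.

For one of $\vartheta_0=\pi/6$ and $\vartheta_0=\pi/3$ we have $|A_1+A_2\cos2\vartheta_0|=|A_1|+|A_2|/2$. For small $\delta$, the signs of $\vartheta'$ then alternate at the four points $\pm\vartheta_0$, $\pi\pm\vartheta_0$. The heading can therefore change arcs at most once.

So it spends a time interval of length at least $5\delta$ in one arc of length at most $2\pi/3$. During that interval $x$ moves by at least $5\delta/2$, which contradicts $|x|\le\delta$. ∎

In contrast, the equilibrium radius in [5] tends to zero as the bias velocity approaches a particular value. Proposition 1 shows that the constant-velocity law with $h=V_c/R$ cannot reproduce this.

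**Remark 1.** The proofs of Theorems 1(i) and 2 use only the symmetry of the perturbation and the positivity of $I_1$, $I_2$ and $I_2(2a)$. They therefore also cover the average system of the sinusoidal law of [2] for $0<a<1.9$. In that case $I_1$ and $I_2$ are the Bessel functions $J_0$ and $J_1$, and $\kappa$ is given by the first expression in (5).

### 3.4 Stability for Non-Quadratic Signal Maps

We now return to the stochastic system. The noise moves the vehicle off the exceptional solutions, so the next result holds for every initial condition.

**Theorem 3.** *Let Assumption 2 hold and $h=V_c/R$. Fix $a,g,k$ satisfying (16). There are $\sigma_0,\rho_0>0$ such that the following holds whenever $R/\sigma_0\le\rho\le\rho_0$.*

*The average system has the two periodic orbits of Lemma 1, on which (13) holds with error $O(\sigma+\rho)$. Define $D(t)$ as in Theorem 1. For each $\delta>0$ there are $\gamma_\delta,\varepsilon_0>0$ such that, for every fixed $\varepsilon\le\varepsilon_0$ and every initial condition of (1)–(3),*
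$$\limsup_{t\to\infty}\mathbb E\big[D(t)\mathbf 1_{\{D(t)>\delta\}}\big]\le\mathrm e^{-\gamma_\delta/\varepsilon},\tag{21}$$
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbf 1_{\{D(t)>\delta\}}\,\mathrm dt\le\mathrm e^{-\gamma_\delta/\varepsilon}\quad\text{a.s.},\tag{22}$$
$$\limsup_{t\to\infty}D(t)=\infty\quad\text{a.s.}\tag{23}$$

**Proof.** See Appendix B. ∎

By (23), sample paths do not converge at a fixed $\varepsilon$, and the vehicle makes arbitrarily distant excursions. By (21) and (22), it always returns, and the excursions are exponentially rare.

## 4 Examples

The following values are evaluated from (5) and (11).

### 4.1 Signal Maps with Elliptical Level Sets

The elliptical map simulated in [5] has $\nu=3$, for which $m(3)\approx0.391$. Let $h=V_c/R$, and let the gains be small as in Theorem 2.

For $a=2$ and $g=1$ we have $\kappa\approx0.517$ and $\Lambda\approx1+0.202k$. For every $k$, almost every average solution converges to one of the two orbits.

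For $a=0.2$ and $g=2.5$ we have $\kappa\approx-0.170$ and $\Lambda\approx1-0.066k$. Once $k$ exceeds a threshold close to $15$, every average solution diverges. In a circular map the same $a,g,k$ give $\Lambda=1$ and almost global convergence. By Corollary 1, such a threshold exists for every $\nu>1$. An analysis of circular maps cannot detect this instability.

### 4.2 Non-Quadratic Signal Maps

The field $f(r)=-(1+r_1^2+3r_2^2)^{1/2}$ satisfies Assumption 2. So does its composition with any smooth diffeomorphism of the plane that is the identity outside a compact set. Theorem 3 therefore covers curved and spiral ridges, for a sensor offset and a damping that are small enough for the given field.

## 5 Conclusion

We have determined the stability of the constant-velocity source seeker in elliptical maps at small steering gains. When $h=V_c/R$, the sign of $\Lambda$ separates almost global convergence of the average system from divergence of all its solutions. For the single-peak fields of Assumption 2, with moderate damping and a small sensor offset, we have also proved global, infinite-horizon guarantees for the stochastic vehicle.

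The thresholds $\sigma_0$, $\rho_0$ and $\varepsilon_0$ are not explicit. The case $\Lambda=0$, stability at large gains, and an infinite-horizon result for fields with unbounded gradient are not settled here.

## Appendix A. An Averaging Estimate

In the appendices all parameters other than $\varepsilon$ are fixed, and constants may depend on them. The change of time multiplies $\varepsilon$ by a constant, and we keep the same letter. Write (6) as $Z'=X(Z,\eta)$.

For a function $\beta(s)$, consider the shifted perturbation and the shifted average system
$$\mathrm d\eta=-\frac{\eta-\beta}{\varepsilon}\,\mathrm ds+\frac g{\sqrt\varepsilon}\,\mathrm dW,\qquad \bar Z'=\langle X(\bar Z,\cdot+\beta)\rangle.\tag{24}$$
For $\beta=0$ these are (3) and (7).

**Lemma 5.** *Let $X$ be bounded and Lipschitz, and let $T,\delta>0$. There is $\gamma>0$ such that, for small $\varepsilon$,*
$$\mathbb P\Big\{\sup_{s\le T}|Z-\bar Z|\le\delta,\ |\eta(T)|\le\varepsilon^{-1/2}\Big\}\ge1-\mathrm e^{-\gamma/\varepsilon}.$$
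*This holds uniformly over $Z(0)=\bar Z(0)$, $|\eta(0)|\le\varepsilon^{-1/2}$, and deterministic step functions $|\beta|\le1$ with at most four jumps.*

**Proof.** Let
$$\mathcal M(s)=\int_0^s\big[X(\bar Z,\eta)-\langle X(\bar Z,\cdot+\beta)\rangle\big]\,\mathrm dr.$$
Gronwall's inequality gives $\sup|Z-\bar Z|\le C\sup|\mathcal M|$.

The variable $\eta(s)$ is Gaussian, and its standard deviation is $g/\sqrt2+O(\mathrm e^{-s/\varepsilon})$. Also $\int_0^T|\mathbb E\eta-\beta|\,\mathrm ds=O(\sqrt\varepsilon)$. Hence $\mathbb E\mathcal M(s)=O(\sqrt\varepsilon)$.

Adding $\int_0^\cdot v$ to $W$ changes $\eta$ by at most $g\sqrt{\varepsilon T}\,\|v\|_{L^2}$ in $L^1[0,T]$. Each coordinate of $\mathcal M(s)$ is therefore $C\sqrt\varepsilon$-Lipschitz in the Cameron–Martin norm. By Gaussian concentration [14], a $K$-Lipschitz functional deviates from its mean by more than $r$ with probability at most $2\mathrm e^{-r^2/(2K^2)}$.

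Since $\mathcal M$ is Lipschitz in $s$, it suffices to apply this bound on a fixed finite grid. The bound on $\eta(T)$ is a Gaussian tail estimate. ∎

## Appendix B. Proof of Theorem 3

Under Assumption 2, $X$ is bounded and Lipschitz on the invariant slab $\mathcal S$, so Lemma 5 applies uniformly there. We show that entering $\mathcal L$ has an arbitrarily small exponential cost, while leaving the average motion has a fixed positive cost.

### B.1 Reaching the Lateral Set

A *pulse* is a constant shift $\beta\in[-1,1]$ applied for a time $\tau$.

**Lemma 6.** *Let $\sigma$ and $\rho$ be small. For each sufficiently small $\tau>0$ there is $T_\tau$ such that the shifted average system can be steered from any state of $\mathcal S$ into $\mathcal L$ within time $T_\tau$, using at most two pulses and $\beta=0$ otherwise.*

**Proof.** Let
$$U(\varphi,\beta)=\langle\sin^2(\varphi+a(\eta+\beta))\sin(\eta+\beta)\rangle .$$
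As a function of $\beta$, this is the Gaussian convolution of a nonconstant finite trigonometric sum. It is therefore analytic and nonconstant. By compactness in $\varphi$,
$$\max_{|\beta|\le1}|U(\varphi,\beta)-U(\varphi,0)|\ge U_0>0,$$
where $U_0$ depends only on $a$ and $g$.

At a state in $\mathcal R$, the shift changes $x'$ by at most $2$ and $\zeta'$ by at most $\mu/I_1$. It changes $\vartheta'$ by
$$-\frac{kG^2}{\sigma I_2}\big[U(\varphi,\beta)-U(\varphi,0)\big]+O(G),$$
with a constant independent of $\sigma$. For small $\sigma$ and a maximizing $\beta$, this exceeds $2(2+\mu/I_1)/\gamma_c$ in magnitude.

Compare the solutions with and without this pulse. At time $\tau$ their difference is $\tau$ times the change of the vector field, up to a uniform error $O(\tau^2)$. For small $\tau$ it satisfies (19) with $|\Delta\vartheta|\ge\tau/\gamma_c$. By Lemma 4, one of the two is outside $\mathcal R$ within a further time $1+\log(\pi\gamma_c/(2\tau))$. Thus at most one pulse leads to $\mathcal L\cup\mathcal C$.

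From $\mathcal C$, Lemma 3 leads to $\mathcal L\cup\mathcal R^-$. After one more unit of time, either $\mathcal L$ has been reached or the state lies in $\mathcal R^-$ with $\ell\ge\ell_0+\gamma_1/2$.

In the second case repeat the comparison. For small $\tau$, both solutions have $\ell>\ell_0$ and $\sin\varphi<0$ at the end of the pulse. So the one that leaves $\mathcal R$ enters $\mathcal L$. ∎

### B.2 Regular Steps

We measure distances in the scaled variables and rescale $\delta$ accordingly.

Choose $T\ge T_0$ with $\sigma T/(8\omega)\ge3$. Enlarge $T$ so that average solutions from the compact set $\mathcal L\cap\{\ell\le\ell_1+2\}$ stay within $\delta/2$ of $\Gamma$ after time $T$. This is possible by Lemma 2 and the stability of $\Gamma$.

Divide time into steps of length $T$. Call a step *regular* if it starts in $\mathcal L$ and $Z$ stays within $\delta_1$ of the average solution with the same starting state. The function $\ell$ is Lipschitz, and $\varphi$ has bounded derivatives on $\{\ell\ge\ell_0\}$. By Lemma 2 and Gronwall's inequality, we can choose $\delta_1>0$ so that:

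- **(a)** A regular step ends in $\mathcal L$ and changes $\ell$ to at most $\max(\ell-1,\ell_1+2)$.
- **(b)** If two consecutive steps are regular and the first starts with $\ell\le\ell_1+2$, then $\operatorname{dist}(Z,\Gamma)\le\delta$ throughout the second.

Let the integer $K$ bound the increase of $\ell$ during any step. Let $\gamma_2$ be the exponent of Lemma 5 for $T$ and $\delta_1$. Neither depends on $\tau$.

Given $\tau$, choose an integer $M$ with $MT\ge T_\tau+T_0$. Start from any $Z\in\mathcal S$ with $|\eta|\le\varepsilon^{-1/2}$, and take the shift $\beta$ of Lemma 6. The shifted average solution is in $\mathcal L_0$ at time $MT$. By Lemma 5, under the shifted law $\mathbb P_\beta$ we have $Z(MT)\in\mathcal L$ with probability at least $1/2$, for small $\varepsilon$.

The Cameron–Martin formula gives
$$\mathbb E\Big[\Big(\frac{\mathrm d\mathbb P_\beta}{\mathrm d\mathbb P}\Big)^2\Big]=\exp\Big(\int\frac{\beta^2\,\mathrm ds}{g^2\varepsilon}\Big)\le\mathrm e^{2\tau/(g^2\varepsilon)}.$$
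By the Cauchy–Schwarz inequality, the original system satisfies
$$\mathbb P\{Z(MT)\in\mathcal L\}\ge\pi_0:=\tfrac14\mathrm e^{-2\tau/(g^2\varepsilon)}.\tag{25}$$

### B.3 Blocks of Steps

Group the steps into blocks of $N=M\lceil1/(\pi_0\varepsilon)\rceil$ steps. For small $\varepsilon$,
$$N\le\mathrm e^{3\tau/(g^2\varepsilon)}.\tag{26}$$
Number the blocks $-1,0,1,\dots$, starting at a deterministic time after which $Z\in\mathcal S$ and $|\mathbb E\eta|\le1$. Call a block *good* if all its steps are regular, and *bad* otherwise.

We claim that there is $\gamma_3>0$, independent of $\tau$, with the following property. If $3\tau/g^2\le\gamma_2/2$ and $\varepsilon$ is small, then any $j$ distinct blocks with nonnegative indices satisfy
$$\mathbb P\{\text{all }j\text{ blocks are bad}\}\le\pi_1^{\,j},\qquad \pi_1=\mathrm e^{-\gamma_3/\varepsilon}.\tag{27}$$

Let $A_i$ be the event that $|\eta|>\varepsilon^{-1/2}$ at the start of block $i-1$. Let $B_i$ be the event that $A_i$ fails and block $i$ is bad. Condition on the past at the start of block $i-1$, and suppose that $A_i$ fails.

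Except with probability $2N\mathrm e^{-\gamma_2/\varepsilon}$, the conclusion of Lemma 5 holds in every step of blocks $i-1$ and $i$. In that case, by (a), one step ending in $\mathcal L$ makes all later steps of these two blocks regular. Block $i-1$ contains $N/M$ successive attempts to which (25) applies. The conditional probability of $B_i$ is thus at most
$$2N\mathrm e^{-\gamma_2/\varepsilon}+(1-\pi_0)^{N/M}\le2\mathrm e^{-\gamma_2/(2\varepsilon)}+\mathrm e^{-1/\varepsilon}.$$
These bounds multiply over indices of equal parity.

The values of $\eta$ at $j$ distinct block starts form a Gaussian vector. Its covariances decay geometrically, so its covariance matrix has norm at most $g^2$ for small $\varepsilon$. The exponential Markov inequality bounds the probability that $j$ given events $A_i$ all occur by
$$2^{j/2}\exp\Big(-\frac{j(\varepsilon^{-1/2}-1)^2}{4g^2}\Big).$$

Among $j$ bad blocks, at least $j/3$ belong to one of three classes: $A_i$ occurs, $B_i$ occurs with $i$ even, or $B_i$ occurs with $i$ odd. Summing over the at most $3\cdot2^j$ choices of class and subset proves (27).

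### B.4 The Infinite Horizon

The speed is bounded, so there is a deterministic integer $v_0$ that bounds $\ell$ at the start of block $0$. Define
$$v_{i+1}=\begin{cases}\max(v_i-1,0)&\text{if block }i\text{ is good},\\ v_i+K&\text{if block }i\text{ is bad}.\end{cases}$$
By (a), $\ell\le\ell_1+2+Nv_i$ at the start of block $i$. By (8), throughout block $i+1$,
$$\operatorname{dist}(Z,\Gamma)\le CN(1+v_i).$$
By (b), this distance is at most $\delta$ if $v_i=0$ and blocks $i$ and $i+1$ are good.

Suppose $i\ge2v_0$ and $v_i>0$. Let $j$ be the least integer with $v_{i-j}=0$, or let $j=i$ if there is none. Then $v_i\le(K+1)j$, and at least $j/(2K+2)$ of the blocks $i-j,\dots,i-1$ are bad. By (27),
$$\mathbb Ev_i\le\sum_{j\ge1}(K+1)\,j\,2^j\pi_1^{\,j/(2K+2)}\le C\pi_1^{1/(2K+2)}.$$
For all large $t$ it follows that
$$\mathbb E\big[D(t)\mathbf 1_{\{D(t)>\delta\}}\big]\le CN\pi_1^{1/(2K+2)}.$$
Now fix a sufficiently small $\tau$ with $3\tau/g^2\le\min\{\gamma_2/2,\ \gamma_3/(4K+4)\}$. Then (26) gives (21). None of these choices depends on the initial condition.

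For (22), let $j_i=\lceil2\mathrm e\pi_1i\rceil$. By (27), the probability that at least $j_i$ of the first $i$ blocks are bad is at most
$$\binom i{j_i}\pi_1^{\,j_i}\le2^{-j_i}.$$
This is summable in $i$. By the Borel–Cantelli lemma, the bad blocks almost surely have upper density at most $2\mathrm e\pi_1$.

The recursion shows that the number of indices $l<i$ with $v_l>0$ is at most $v_0$ plus $K+1$ times the number of bad blocks before $i$. Hence the upper density of the times with $D(t)>\delta$ is at most $C\pi_1$. This proves (22).

Finally, fix $T_1,\delta_2>0$. Almost surely, the Ornstein–Uhlenbeck process stays in $[-\delta_2,\delta_2]$ on arbitrarily late intervals of length $T_1$. In $\mathcal S$ we have $|\vartheta'|\le C|\eta|$, so on such an interval $\theta$ varies by at most $(2a+CT_1)\delta_2$. For small $\delta_2$, the position $x$ then moves by at least $T_1/2$. Since $T_1$ is arbitrary, (23) follows. ∎
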